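\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\z}{\tilde z}

\title{A short proof of the $p$-step hierarchy\\ for vehicle routing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacitated vehicle routing problem can be modeled with one variable per arc or with one variable per route. Munari, Dollevoet and Spliet showed that these two models are the ends of a single family, whose variables are paths with $p$ arcs. They also determined how the linear relaxations in the family compare: multiplying $p$ by an integer cannot lower the bound, while any other increase can move it in either direction. In this paper, we give a short, self-contained proof of these results. The new ingredient is a layered instance whose bound is zero exactly when $p$ divides a prescribed integer. It replaces both of the original counterexamples, and no objective value has to be estimated.
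\end{abstract}

\section{Introduction}

Most exact methods for the capacitated vehicle routing problem (CVRP) start from one of two models. The vehicle flow (VF) formulation selects arcs, and is small but has a weak linear relaxation. The set partitioning (SP) formulation selects whole routes, and gives a better bound at the price of exponentially many variables.

Munari, Dollevoet and Spliet \cite{mds} connected the two through the $p$-step formulations, which select paths with $p$ arcs. Their main result has three parts, which we state with $n$ for the number of customers and $\z_p$ for the linear relaxation bound. First, $p=1$ gives the VF formulation and $p=n+1$ gives the SP formulation. Second, $\z_p\le\z_{p'}$ whenever $p$ divides $p'$ or $p'=n+1$. Third, if $p'>p$ is not a multiple of $p$, then each of $\z_{p'}<\z_p$ and $\z_{p'}>\z_p$ occurs on some instance.

We prove all three parts. Most of the original proof is spent on the third, which uses two geometric instances made of clusters. Fractional solutions are assembled from paths that are rotated, concatenated, truncated or reversed. Their arc flows are then estimated, and their costs are compared with lower bounds obtained by counting. We use a different mechanism. In our instance, the arcs of zero cost lead down through layers of customers, and the capacity forces a path to stop $d$ layers above the depot. From there, paths with $p$ arcs reach the depot at no cost only if $p$ divides $d$.

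For the first two parts we shorten arguments of \cite{mds}, to which the averaging of route loads and the cutting of paths are due. Once the capacity constraint is read as a sum of a load and a free space, it is checked in one line. These two quantities are also paired in the two-commodity model of \cite{bhm}. Throughout, we view path variables through the arc flow that they induce, a standard device \cite{fukasawa,letchford}.

A model with partial paths was proposed earlier by Petersen and Jepsen \cite{petersen}, for the problem with time windows. The later journal article \cite{dms} obtains the same three conclusions for a modified model, in which each path also carries a prior load. We treat the original model, and our comparisons of proofs refer to \cite{mds}. Of the proofs in \cite{dms} we have seen only the cutting of routes, which proceeds from the last arc backwards, as ours does.

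Section~\ref{sec:classical} recalls the two classical models. Section~\ref{sec:family} defines the family and contains all the proofs. Section~\ref{sec:discussion} compares the layered instance with the original ones.

\section{The two classical formulations}\label{sec:classical}

The customers form the set $\C=\{1,\dots,n\}$, and nodes $0$ and $n+1$ are the departure and arrival copies of the depot. There are $K$ vehicles of capacity $Q$. Customer $i$ has demand $0<q_i\le Q$, and $q_0=q_{n+1}=0$. The set $\E$ consists of the arcs $(0,j)$, $(i,j)$ and $(i,n+1)$, where $i$ and $j$ are customers and loops are excluded. Arc $(i,j)$ has cost $c_{ij}$.

A \emph{path} has at least one arc and repeats no node. Its \emph{load} is the total demand of its nodes, and it is \emph{feasible} if its load is at most $Q$. The cost $c_s$ of a path $s$ is the sum of its arc costs. A \emph{route} is a feasible path from $0$ to $n+1$.

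\subsection{Vehicle flow formulation}

For $x\in\mathbb{R}^{\E}$, let $x^+(i)$ and $x^-(i)$ be the total flow leaving and entering node $i$. Let $\F$ be the set of all $x\ge0$ that satisfy, for some $\varphi\in\mathbb{R}^{\C}$,
\begin{align}
& x^+(i)=1,\quad x^+(i)-x^-(i)=0,\quad x^+(0)\le K, && i\in\C, \label{eq:degree}\\
& (Q-\varphi_i)+\varphi_j\ \ge\ (Q+q_j)\,x_{ij}, && i,j\in\C,\ i\ne j, \label{eq:mtz}\\
& q_i\le\varphi_i\le Q, && i\in\C. \label{eq:box}
\end{align}
The VF formulation minimizes $c^Tx$ over the binary points of $\F$. Inequality \eqref{eq:mtz} is a rearrangement of the Miller--Tucker--Zemlin constraint $\varphi_j\ge\varphi_i+q_jx_{ij}-Q(1-x_{ij})$; see \cite{mtz}. In \cite{mds} it is also imposed on the depot arcs. This changes nothing: \eqref{eq:degree} gives $x\le1$, so those inequalities hold with $\varphi_0=0$ and $\varphi_{n+1}=Q$.

\subsection{Set partitioning formulation}

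The SP formulation has a binary variable $\lambda_r$ for each route $r$. It minimizes $\sum_r c_r\lambda_r$ subject to
\begin{equation}\label{eq:sp}
\sum_{r\ni i}\lambda_r=1\quad(i\in\C),\qquad\sum_r\lambda_r\le K.
\end{equation}

\section{The family of $p$-step formulations}\label{sec:family}

Let $\St_1=\E$. For $2\le p\le n+1$, let $\St_p$ consist of the feasible paths with exactly $p$ arcs and the shorter feasible paths that start at $0$. We call the members of $\St_p$ \emph{steps}. Weights $\lambda_s\ge0$ on the steps induce the arc flow
\[
x_{ij}(\lambda)=\sum_{s\ni(i,j)}\lambda_s,
\]
and a step is \emph{used} if its weight is positive. Put $e^s_i=1$ if $i$ is a node of $s$ other than the last, and $e^s_i=0$ otherwise. Put $a^s_i=1$ if $s$ starts at $i$, $a^s_i=-1$ if $s$ ends at $i$, and $a^s_i=0$ otherwise. The \emph{$p$-step formulation} minimizes $\sum_s c_s\lambda_s$ over binary weights on $\St_p$, subject to
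\begin{equation}\label{eq:pstep}
\sum_s e^s_i\lambda_s=1,\qquad\sum_s a^s_i\lambda_s=0,\qquad\sum_s a^s_0\lambda_s\le K\qquad(i\in\C)
\end{equation}
and to \eqref{eq:mtz}--\eqref{eq:box} for $x=x(\lambda)$. We refer to the middle equation as \emph{balance}: at each customer, the steps that end there weigh as much as the steps that start there.

Now $e^s_i$ is the number of arcs of $s$ leaving $i$, and $a^s_i$ is that number minus the number entering $i$. Hence \eqref{eq:pstep} is exactly \eqref{eq:degree} for $x(\lambda)$, and the linear relaxation has value
\begin{equation}\label{eq:z}
\z_p=\min\{\,c^Tx(\lambda):\ \lambda\in\mathbb{R}_{\ge0}^{\St_p},\ x(\lambda)\in\F\,\},
\end{equation}
with $\min\emptyset=+\infty$.

\subsection{The two extreme cases}

We begin by recovering the classical models, which is Proposition~3.1 of \cite{mds}.

\begin{proposition}\label{prop:ends}
The $1$-step formulation is the VF formulation, and the $(n+1)$-step formulation is equivalent to the SP formulation. The same holds for their linear relaxations.
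\end{proposition}

\begin{proof}
For $p=1$ we have $x(\lambda)=\lambda$, so the models coincide.

Let $p=n+1$. A path with $n+1$ arcs contains every node, so all steps start at $0$. By balance, no used step ends at a customer. The remaining steps are precisely the routes, and on them \eqref{eq:pstep} reads \eqref{eq:sp}.

It remains to see that \eqref{eq:mtz}--\eqref{eq:box} exclude no solution $\lambda\ge0$ of \eqref{eq:sp}. Let $\ell^r_i\in[q_i,Q]$ be the load of route $r$ up to and including its customer $i$. The average $\varphi_i=\sum_{r\ni i}\lambda_r\ell^r_i$ satisfies \eqref{eq:box}, and
\[
(Q-\varphi_i)+\varphi_j=\sum_{r\ni i}\lambda_r(Q-\ell^r_i)+\sum_{r\ni j}\lambda_r\ell^r_j\ \ge\ (Q+q_j)\,x_{ij}(\lambda),
\]
because all terms are nonnegative and a route $r$ through the arc $(i,j)$ contributes $\lambda_r(Q+q_j)$ in total.
\end{proof}

\subsection{Intermediate values of $p$}

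By \eqref{eq:z}, cost and feasibility depend only on the induced flow. This gives the inequalities of Propositions~3.2 and~3.4 and Corollary~3.3 of \cite{mds} together.

\begin{proposition}\label{prop:cut}
Let $1\le p\le p'\le n+1$. If $p$ divides $p'$ or $p'=n+1$, then $\z_p\le\z_{p'}$. In particular, $\z_1\le\z_p\le\z_{n+1}$ for every $p$.
\end{proposition}

\begin{proof}
Cut each step of $\St_{p'}$ into pieces of $p$ arcs, working backwards from its end. Under either hypothesis, a shorter piece can be left over only if it starts at $0$, so all pieces belong to $\St_p$. Passing the weight of each step to its pieces, and adding the weights of equal pieces, leaves the induced flow unchanged.
\end{proof}

We now turn to the instance that detects divisibility.

\begin{proposition}\label{prop:layers}
For all integers $d,w\ge2$ there is a feasible CVRP instance, with $n=w(d+1)$ customers and costs in $\{0,1\}$, such that for $1\le p\le n+1$,
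\[
\z_p=0\quad\Longleftrightarrow\quad p\text{ divides }d.
\]
\end{proposition}

\begin{proof}
Place $w$ customers at each of the heights $1,\dots,d+1$. Place the departure depot at height $d+2$ and the arrival depot at height $0$. An arc costs $0$ if it descends by exactly one level, and $1$ otherwise. The customers at height $d+1$ have demand $d$, and the others have demand $1$. Let $Q=d+1$ and $K=n$, so that serving each customer separately is feasible.

Suppose that $\z_p=0$, and take an optimal solution. Every arc of a used step descends one level. Some used step leaves a customer at height $d+1$. It must end at height $d$, since one more customer would raise its load to $d+2$. By balance, whenever a used step ends at a customer, another starts there. That step has exactly $p$ arcs, so it ends $p$ levels lower. Thus used steps end at the heights $d,\ d-p,\ d-2p,\dots$, and this descent can stop only at height $0$. Hence $p$ divides $d$.

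For the converse, by Proposition~\ref{prop:cut} it suffices to show that $\z_d=0$. There are $w^{d+1}$ paths of zero cost between the two depots, and each customer lies on $w^d$ of them. Give each such path the weight $w^{-d}$. The resulting flow satisfies \eqref{eq:degree} and is at most $1/w\le1/2$ on every arc between customers, so it lies in $\F$ with $\varphi\equiv Q$. Now cut each path at height $d$. The upper piece starts at node $0$ and has two arcs and load $Q$. The lower piece has $d$ arcs and load $d$. Both belong to $\St_d$, so $\z_d=0$ by \eqref{eq:z}.
\end{proof}

Propositions~3.5 and~3.6 of \cite{mds} correspond to two choices of $d$.

\begin{corollary}
Let $p'>p\ge2$, where $p'$ is not a multiple of $p$. Then there is a CVRP instance with $\z_{p'}<\z_p$, and there is one with $\z_{p'}>\z_p$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:layers} with $w=p'$, so that $n>p'$. Taking $d=p'$ gives $\z_{p'}=0<\z_p$, and taking $d=p$ gives $\z_p=0<\z_{p'}$.
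\end{proof}

\section{Advantages and limitations of the layered instance}\label{sec:discussion}

The proof of Proposition~\ref{prop:layers} only has to distinguish zero from a positive number, which is why it needs no counting bound. Its conclusion is also stronger than the two original statements: one instance separates $d$ from all its non-divisors up to $n+1$ at once, and no inequality $\z_p\le\alpha\,\z_d$ with a constant $\alpha$ holds for these $p$. One small device is retained from \cite{mds}, namely that a constant $\varphi$ suffices when the flows between customers are at most $1/2$.

On the other hand, the instances of \cite{mds} happen to be Euclidean and to have unit demands, although the statements proved there require neither property. Our instance has directed costs and two demand values. If the inequality $c_{ij}\le c_{ih}+c_{hj}$ is wanted at every customer $h$, it suffices to add $1$ to the cost of each arc leaving a customer. By \eqref{eq:degree}, this raises every $\z_p$ by exactly $n$ and preserves all comparisons between the bounds.

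\section{Conclusions}

We have reproved that the VF and SP formulations are the extreme members of the $p$-step family, together with all the comparisons of bounds in \cite{mds}. Divisibility enters both sides of the comparison for the same reason: a path with $d$ arcs splits into paths with $p$ arcs exactly when $p$ divides $d$. Splitting gives the valid inequalities, and an instance that forces such a split gives the counterexamples.

\end{document}
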